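# Chi-Squared Likelihood Inference without Invertibility in the Time-Varying Poisson Autoregression with Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time-varying Poisson autoregression with exogenous covariates (TV-PARX) of Angelini et al. (2022), the coefficient on the score is updated by the product of successive scores. We derive limiting distributions for maximum likelihood in this model when the covariate coefficients are constant and not all zero. The covariates are strictly exogenous, with bounded first moments and bounded conditional densities. The two autoregressive parameters and the acceleration parameter satisfy $0<\beta<1$, $0<|\phi|<1$ and $\kappa>0$. The counts then lack even a logarithmic moment, so the usual theory is unavailable. We prove that likelihood ratio statistics for linear hypotheses are nevertheless asymptotically chi-squared, and that $t$-ratios are asymptotically standard normal, for almost every true initial state. The likelihood is maximized globally over a compact set of parameters and initial states, subject to the filtered score coefficient being at most $T^2$ in absolute value, where $T$ is the sample size. Neither invertibility nor stationarity is assumed. The limits involve no averaging over time: with $d$ parameters, the statistics are asymptotically determined by the residuals of $d+2$ very large counts.

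## 1. Introduction

Observation-driven Poisson models are a standard tool for time series of counts. Davis et al. (2003, 2005) drive the log-intensity by standardized residuals. Fokianos et al. (2009) develop likelihood theory for the Poisson autoregression, and Agosto et al. (2016) add exogenous covariates. The score-driven approach of Creal et al. (2013) and Harvey (2013) gives a general rule for constructing such recursions. Blasques et al. (2019) accelerate it by letting the score coefficient respond to the product of successive scores. Angelini et al. (2022) bring this device to counts in their TV-PARX model and apply it to infections and corporate defaults.

These models are used through their likelihood, so a basic question is whether the reported standard errors and likelihood ratios can be compared with normal and chi-squared tables. The established argument has two ingredients. The filter must be invertible, meaning that it forgets its starting value, and the score must have finite variance. See Straumann and Mikosch (2006), Wintenberger (2013) and Blasques et al. (2018, 2022), and, for discrete data, Douc et al. (2013) and Armillotta et al. (2022). Angelini et al. (2022) follow this route without covariates and suggest that it extends to covariates.

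For the accelerated Poisson model this route is closed. Proposition 1 below shows that the counts have no logarithmic moment when the acceleration parameter is positive. The filter also contains nested exponentials, and no contraction property follows from the natural restrictions on its parameters.

We show that chi-squared and normal inference is valid all the same (Theorem 3.2). We treat the model with constant covariate coefficients, not all zero, and exogenous covariates with bounded first moments and conditional densities. The result holds for all $0<\beta<1$, $0<|\phi|<1$ and $\kappa>0$, whatever the mean score coefficient, and for almost every initial state. The initial state is estimated with the other parameters over a compact set, and the filtered score coefficient is constrained to be at most $T^2$ in absolute value. To our knowledge, this is the first chi-squared limit for the global likelihood ratio of an accelerated score-driven model that requires no form of invertibility.

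The mechanism is as follows. The process has rare bursts in which the intensity is so large that a single count outweighs any exponential instability of the filter. An explicit rule selects $d+2$ dates from these bursts. The maximum likelihood estimator (MLE) fits the counts at those dates almost exactly, and each linear restriction removes one date from the selection. The likelihood ratio is therefore a sum of squared Pearson residuals of very large Poisson variables. These residuals are Gaussian in the limit, and we prove that they are asymptotically independent of the selection.

The closest precedent for normality without averaging is the explosive Gaussian autoregression of Anderson (1959); see also Basawa and Scott (1983). Jensen and Rahbek (2004) dispense with stationarity in GARCH models, and Lu and Zhu (2026) develop inference for counts whose intensity has a power tail. Here it is the *logarithm* of the intensity that has a power tail. Among recent work on score-driven filters, Donker van Heel et al. (2026) document the divergence of explicit Poisson filters in simulations, and Lillo et al. (2026) interpret acceleration as online gradient descent.

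Section 2 presents the model and describes its bursts. Section 3 develops the likelihood theory, and Section 4 concludes. All proofs are in Appendix A.

## 2. Time-Varying Poisson Autoregression with covariates

Write $f_t=\log\lambda_t$ and $e_t=y_t/\lambda_t-1$. The model is

$$f_{t+1}=\omega+\beta f_t+\alpha_{t+1}e_t+\gamma'x_t,\qquad t\ge0,\tag{1}$$

$$\alpha_{t+1}=\delta+\phi\alpha_t+\kappa e_te_{t-1},\qquad t\ge1,\tag{2}$$

where $x_t\in\mathbb R^m$. For $t\ge1$, the count $y_t$ is the $\Phi(Z_t)$-quantile of the Poisson law with mean $\lambda_t$. The $Z_t$ are independent standard normal variables with distribution function $\Phi$.

The parameter is $\theta=(\omega,\beta,\gamma',\delta,\phi,\kappa)'\in\mathbb R^d$, with $d=m+5$. The state is $s_t=(f_{t-1},\alpha_t)$. The presample count $y_0$ is fixed and observed, while the initial state $\sigma=s_1$ is an unknown constant. True values are denoted by $\theta_0$ and $\sigma_0$.

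**Assumption 1.** At $\theta_0$ we have $0<\beta<1$, $0<|\phi|<1$, $\kappa>0$ and $\gamma\ne0$.

**Assumption 2.** (i) The process $\{x_t\}$ is independent of $\{Z_t\}$, and $\sup_t\mathbb E\|x_t\|<\infty$. (ii) There is $M<\infty$ such that, almost surely, for all $t\ge0$ and all unit vectors $a$, the law of $a'x_t$ given $x_0,\dots,x_{t-1}$ has a density bounded by $M$.

Assumption 2 covers stable Gaussian vector autoregressions with nonsingular innovations, but it requires neither stationarity nor mixing. Let $\mathcal F_t$ be generated by all covariates and $Z_1,\dots,Z_t$, so that $y_t\mid\mathcal F_{t-1}\sim\mathcal Pois(\lambda_t)$. Let $\mathcal G_t$ be generated by $x_0,\dots,x_{t-1}$ and $Z_1,\dots,Z_t$.

**Proposition 1.** *Let $0<\beta<1$, $|\phi|<1$ and $\kappa>0$, and let Assumption 2(i) hold. Then $\sup_t\mathbb E|f_t|^{1/2}<\infty$, but $\mathbb E[(f_t^+)^a]=\infty$ for all $a>1/2$ and $t\ge4$. In particular, $\mathbb E\log(1+y_t)=\infty$ for $t\ge4$.*

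**Remark 1.** Proposition 1 allows $\gamma=0$ and any initial state. The finite-moment claims in Propositions 1 and 2 of Angelini et al. (2022) therefore fail when $\kappa>0$. We use none of the results of that paper. □

The covariates prevent accidental cancellations. For $\mathcal G_t$-measurable $a_0$ and $a$, Assumption 2 gives

$$\mathbb P\big(|a_0+a'x_t|<\epsilon\|a\|\ \big|\ \mathcal G_t\big)\le2M\epsilon.\tag{3}$$

The next result transfers this property to the scores. Throughout, $T$ is large, $c$ and $C$ are positive constants, and

$$\Lambda=\exp(T^{1.65}),\qquad n=\lfloor T^{0.87}\rfloor.$$

We write $a\preceq b$ if $\|a\|\le\Lambda^Cb$, and "w.h.p." for "with probability tending to one". The numerical exponents only serve to separate scales. For a polynomial $Q$, $\|Q\|$ is its largest absolute coefficient.

**Proposition 2.** *Let Assumptions 1–2 hold and let $0<\epsilon\le1/2$. The following hold conditionally on $\mathcal G_{t-1}$, for any $P,I,F,Q,S$ determined by $\mathcal G_{t-1}$.*

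*(a) The law of $e_t$, restricted to $\{y_t\ge1\}$, has a density bounded by $C/\{|e|(1+|e|)\}$. Moreover, $\mathbb P(y_t\ge1,\ |y_t-\lambda_t|\le\epsilon)\le C\epsilon$.*

*(b) If $P(e)=\sum_{j=0}^2a_je^j$, then*

$$\mathbb P\Big(y_t\ge1,\ |P(e_t)|<(\epsilon/3)^2\textstyle\sum_j|a_je_t^j|\Big)\le C\epsilon.$$

*(c) Let $F'=Q/S$ on an interval $I\subset[T^{-1},T^2]$, where $Q$ is a polynomial of degree at most three and $S$ is continuous with $0<|S|\le\Lambda^2$. Then*

$$\mathbb P\big(e_t\in I,\ |F(e_t)|<\epsilon\|Q\|\big)\le\Lambda^3\epsilon^{1/6}.$$

Call a date $t\le T$ *extreme* if $f_t\ge T^{1.9}$. Call it a *peak* if $f_{t-1}<f_t$, and a *follower* otherwise.

**Proposition 3.** *Let Assumptions 1–2 hold and fix an integer $N$. Then w.h.p.:*

*(a) no date $t\le2n$ is extreme;*

*(b) $|f_s-f_t|\ge T^{1.7}$ for any two distinct extreme dates;*

*(c) at least $N$ peaks have $f_t\ge2T^{1.9}$;*

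*(d) at least $N$ dates $t<n$ with $t\equiv2\pmod4$ have $y_{t-2}=0$, $e_{t-1},e_t\in[1,T^2]$ and $f_{t+1}\ge T^{1.7}$.*

## 3. Maximum likelihood estimation

For $\vartheta=(\theta,\sigma)$, let $f_t(\vartheta)$, $\lambda_t(\vartheta)$, $e_t(\vartheta)$ and $\alpha_t(\vartheta)$ be computed from (1)–(2) with the observed data. Quantities without an argument are evaluated at $\vartheta_0=(\theta_0,\sigma_0)$. Maximizing the likelihood is the same as minimizing the deviance

$$\mathcal D(\vartheta)=\sum_{t=1}^T\mathcal D_t(\vartheta),\qquad \mathcal D_t(\vartheta)=2\Big[y_t\log\frac{y_t}{\lambda_t(\vartheta)}-y_t+\lambda_t(\vartheta)\Big]\ge0.$$

**Assumption 3.** The set $\Theta\subset\mathbb R^d$ is compact and has $\theta_0$ in its interior. The set $\Sigma\subset\mathbb R^2$ is a nondegenerate compact rectangle containing $\sigma_0$.

Call $\vartheta\in\Theta\times\Sigma$ *feasible* if

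$$\max_{t\le T}|\alpha_t(\vartheta)|\le T^2.\tag{4}$$

The MLE $\hat\vartheta_T=(\hat\theta_T,\hat\sigma_T)$ is any measurable minimizer of $\mathcal D$ over the feasible set. This set is compact and contains $\vartheta_0$ w.h.p. Data-dependent constraints are also used by Wintenberger (2013) and Blasques et al. (2018). Theirs enforce contraction, whereas (4) permits exponentially unstable filters.

The next proposition takes the place of invertibility. Call $\vartheta\in\Theta\times\Sigma$ *tame up to* $N\le T$ if

$$\max_{t<N}\|x_t\|\le T^2,\qquad\max_{t\le N}|\alpha_t(\vartheta)|\le2T^2,\qquad\sum_{t<N}\log(2+e_t(\vartheta))\le T\log^2T.$$

**Proposition 4.** *Let Assumptions 1–3 hold.*

*(a) Let $\vartheta$ be tame up to $N$, and let $1\le j\le t\le N$. As functions of $(\theta,s_j)$, the quantities $f_t$, $s_t$, $e_{t-1}$ and their first two derivatives are bounded by $\Lambda$ within distance $\Lambda^{-2}$ of $(\theta,s_j(\vartheta))$.*

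*(b) Let $\Gamma_t=\det(\partial s_{t+1}/\partial s_t)$ at $\vartheta_0$. For Lebesgue almost every $\sigma_0$, w.h.p. $\prod_{t\le T}\min(1,|\Gamma_t|)\ge\Lambda^{-1}$.*

Different initial states can lead to the same later state. We therefore work with $\xi(\vartheta)=(\theta,s_n(\vartheta))$ and put $\xi_0=\xi(\vartheta_0)$. The deviance splits as

$$\mathcal D(\vartheta)=\mathcal D^-(\vartheta)+\mathcal D^+(\xi),$$

where $\mathcal D^-$ collects the dates $t<n$. Set

$$\rho_1=e^{-T^{1.69}},\qquad\rho_2=e^{-T^{1.8}},\qquad\rho_3=e^{-T^{1.89}}.$$

**Lemma 3.1.** *Under Assumptions 1–3, w.h.p. every feasible $\vartheta$ with $\mathcal D(\vartheta)\le T\log T$ satisfies $\|\xi(\vartheta)-\xi_0\|\le\rho_1^{1/4}$.*

**Theorem 3.1.** *Under Assumptions 1–3, $e^T(\hat\theta_T-\theta_0)\to0$ in probability.*

In particular, there is no nondegenerate root-$T$ limit. We now identify the observations that determine the limiting distributions.

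Let $\pi\theta=(\omega,\beta,\gamma')'$, and let $L\subset\mathbb R^d$ be a fixed linear subspace. Go through the dates $1,\dots,T$ in decreasing order of $f_t$, breaking ties by date, and proceed as follows.

- Select every peak.
- Select a follower only if fewer than $\dim\pi L$ followers have been selected.
- Stop when $\dim L+2$ dates have been selected.

Call the resulting set $B_L$, and write $B$ when $L=\mathbb R^d$. The cap on followers reflects the fact that $e_{t-1}$ is almost zero inside a burst, where (1) reduces to a linear regression. Accordingly, put $z_t=(1,f_{t-1},x_{t-1}')'$ and define, for $t\ge n$,

$$u_t(\xi)=\begin{cases}f_t(\xi)-f_t&\text{if $t$ is a peak,}\\ z_t'\pi(\theta-\theta_0)&\text{if $t$ is a follower.}\end{cases}$$

The next four results hold under Assumptions 1–3, for Lebesgue almost every $\sigma_0\in\Sigma$.

**Lemma 3.2.** *W.h.p. every $t\in B_L$ has $f_t\ge2T^{1.9}$, and the Jacobian of $(u_t)_{t\in B_L}$ at $\xi_0$, restricted to $L\times\mathbb R^2$, is invertible with inverse $\preceq1$.*

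Let $\mathcal A$ be the set of $\vartheta\in\Theta\times\Sigma$ such that $\max_{t\le n}|\alpha_t(\vartheta)|\le T^2$, $\mathcal D^-(\vartheta)\le T\log T$ and $\|\xi(\vartheta)-\xi_0\|\le\rho_3$.

**Lemma 3.3.** *W.h.p. the following holds for all $\vartheta\in\mathcal A$. The Jacobian $\partial\xi/\partial\vartheta$ has inverse $\preceq1/\rho_2$. Moreover, for every $\bar\xi$ within $\rho_3$ of $\xi_0$ there is a feasible $\bar\vartheta$ with $\xi(\bar\vartheta)=\bar\xi$ and $|\mathcal D^-(\bar\vartheta)-\mathcal D^-(\vartheta)|\le1/T$.*

Let $\varepsilon_t=(y_t-\lambda_t)/\sqrt{\lambda_t}$ denote the Pearson residual.

**Proposition 5.** *W.h.p. $B_L\subset B$. There is a random variable $\mathcal D^*$, not depending on $L$, such that*

$$\min\{\mathcal D(\vartheta):\vartheta\text{ feasible},\ \theta\in\theta_0+L\}=\mathcal D^*-\sum_{t\in B_L}\varepsilon_t^2+o_p(1).$$

**Proposition 6.** *If $L$ has codimension $r\ge1$, then $(\varepsilon_t)_{t\in B\setminus B_L}$, listed in time order, converges in distribution to $\mathcal N(0,I_r)$.*

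Let $R$ be an $r\times d$ matrix of rank $r$. The likelihood ratio statistic for $H_0:R\theta=\mu$ is

$$LR_T=\min\{\mathcal D(\vartheta):\vartheta\text{ feasible},\ R\theta=\mu\}-\mathcal D(\hat\vartheta_T),$$

with $\min\emptyset=\infty$. For a nonzero $\psi\in\mathbb R^d$, the information matrix and the standard error of $\psi'\hat\theta_T$ are

$$\hat J_T=\sum_{t=1}^T\lambda_t(\hat\vartheta_T)\frac{\partial f_t(\hat\vartheta_T)}{\partial\vartheta}\frac{\partial f_t(\hat\vartheta_T)}{\partial\vartheta'},\qquad \mathrm{se}_T^2=(\psi',0,0)\,\hat J_T^{-1}(\psi',0,0)'.$$

We can now state the main result.

**Theorem 3.2.** *Let Assumptions 1–3 hold, and let the likelihood be maximized subject to (4). For Lebesgue almost every $\sigma_0\in\Sigma$, as $T\to\infty$:*

*(i) if $R\theta_0=\mu$, then $LR_T\Rightarrow\chi^2_r$;*

*(ii) if $R\theta_0\ne\mu$, then $LR_T/T\to\infty$ in probability;*

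*(iii) $\hat J_T$ is nonsingular w.h.p., and $\psi'(\hat\theta_T-\theta_0)/\mathrm{se}_T\Rightarrow\mathcal N(0,1)$.*

**Remark 2.** Likelihood ratio confidence regions, and the usual intervals for single coefficients, thus have asymptotically correct coverage. Computing them does not require the set $B$. Part (iii) concerns one linear combination at a time, and we make no claim about joint Wald statistics. The null hypotheses $\kappa=0$, $\phi=0$ and $\gamma=0$ lie outside Assumption 1, so for them we obtain only the power statement (ii). □

## 4. Conclusion

Under Assumptions 1–3 and constraint (4), and for almost every initial state, likelihood ratios and $t$-ratios in model (1)–(2) have their classical limits. This holds although the counts have no moments and the filter need not be invertible.

The theorem describes very long samples. At parameter values typical of applications, bursts may be so rare that none is ever observed, and we make no claim about accuracy at such sample sizes. The proof uses the continuity of the covariates and the constancy of their coefficients in an essential way. It does not cover the model without covariates, deterministic regressors, or time-varying covariate coefficients.

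## Appendix A. Proofs

The coefficients $\omega,\beta,\gamma,\delta,\phi,\kappa$ take their true values, and tildes mark values at another parameter. Put $\eta_t=\lambda_t^{-1/2}$, $p_t=\delta+\phi\alpha_t$ and $q_t=\kappa e_{t-1}$. For $t\ge1$ we have $\alpha_{t+1}=p_t+q_te_t$ and

$$f_{t+1}=\omega+\beta f_t+\gamma'x_t+p_te_t+q_te_t^2,\qquad p_{t+1}=\delta+\phi(p_t+q_te_t).\tag{A.1}$$

### Proof of Proposition 1

Since $\mathbb E[|e_t|\mid\mathcal F_{t-1}]\le2$ and $|\phi|<1$, the expectations of $|e_te_{t-1}|$, $|\alpha_t|$ and $|\alpha_te_t|$ are bounded in $t$. By the Cauchy–Schwarz inequality, so is $\mathbb E|\alpha_{t+1}e_t|^{1/2}$. Hence (1) gives $\mathbb E|f_{t+1}|^{1/2}\le\beta^{1/2}\mathbb E|f_t|^{1/2}+C$, which proves the first claim.

Fix $K,b>0$. Call $t$ *regular* if $|f_t|$, $|\alpha_t|$, $|e_{t-1}|$, $\|x_t\|$, $\|x_{t+1}\|$ and $\|x_{t+2}\|$ are all at most $K$. This event belongs to $\mathcal F_{t-1}$ and has probability at least $1-CK^{-1/2}$. From a regular date, consider three successive outcomes.

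1. The count $y_t$ is zero. This has probability at least $c$, leaves $f_{t+1}$ and $p_{t+1}$ bounded, and gives $q_{t+1}=-\kappa$.
2. The count $y_{t+1}$ is the smallest integer making $e_{t+1}\ge(b\log T/\kappa)^{1/2}$. This integer is $O(\sqrt{\log T})$, so the probability is $T^{-o(1)}$. By (A.1), $f_{t+2}=-(b+o(1))\log T$ and $p_{t+2}=O(\sqrt{\log T})$.
3. The count $y_{t+2}$ is one. This has probability $T^{-b+o(1)}$.

Thus, with conditional probability at least $T^{-b-o(1)}$,

$$y_t=0,\qquad 1\le e_{t+1}=O(\sqrt{\log T}),\qquad e_{t+2}=T^{b+o(1)},\qquad f_{t+3}=T^{2b+o(1)}.\tag{A.2}$$

Here $T$ can be any large number. With $b=1$ and $K$ large, we obtain $\mathbb E[(f_{t+3}^+)^a]\ge T^{2a-1-o(1)}$, which is unbounded for $a>1/2$. The last claim follows because $y_t\ge\lambda_t/2$ with conditional probability at least $1/2$ when $\lambda_t$ is large. □

### Proof of Proposition 2

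(a) Given $\mathcal G_{t-1}$, the variable $f_t$ has a density bounded by $M/\|\gamma\|$. Change variables to $w=ye^{-f}$ and use $y!\ge y^{y+1/2}e^{-y}$. The density of $1+e_t$ on $\{y_t\ge1\}$ is then at most

$$\frac Cw\sum_{y\ge1}y^{-1/2}e^{-y\chi(w)},\qquad\chi(w)=\log w+\frac1w-1.$$

For $w\in[1/2,2]$ the sum is at most $C\chi(w)^{-1/2}\le C/|w-1|$. Elsewhere it is at most $Ce^{-\chi(w)}\le Cw^{-1}e^{-1/w}$. This gives the density bound. Similarly,

$$\mathbb P(y_t\ge1,\ |y_t-\lambda_t|\le\epsilon)\le C\sum_{y\ge1}y^{-1/2}\log\frac{y+\epsilon}{y-\epsilon}\le C\epsilon.$$

(b) Let $z$ be a complex root of $P$. By (a), the event $\{y_t\ge1,\ |e_t-z|<\epsilon|e_t|\}$ has probability at most $C\log\{(1+\epsilon)/(1-\epsilon)\}$. If instead $|e_t-z|\ge\epsilon|e_t|$, then $|e_t-z|\ge(\epsilon/3)(|e_t|+|z|)$. Multiplying over the roots proves the claim.

(c) We may assume that $\|Q\|=1$ and $\Lambda^3\epsilon^{1/6}<1$. If $e\in I$ and $|e-z|\ge\nu$ with $\nu\le1$, then $|e-z|\ge\nu(1+|z|)/(3T^2)$. Factorizing $Q$ therefore shows that $\{e\in I:|Q(e)|\le\epsilon^{1/2}\}$ has length at most $CT^2\epsilon^{1/6}$.

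The rest of $I$ consists of boundedly many intervals. On each of them $F$ is monotone with $|F'|\ge\epsilon^{1/2}\Lambda^{-2}$, so $\{|F|<\epsilon\}$ has length at most $2\Lambda^2\epsilon^{1/2}$ there. Finally, the density in (a) is at most $CT$ on $I$. □

We often apply (c) to a polynomial $F$ of degree at most three, with $S=1$. If $e_t\in I$, then outside the exceptional event all coefficients of $F$, including the constant one, are at most $T^C|F(e_t)|/\epsilon$ in absolute value.

### Proof of Proposition 3

By Markov's inequality, the moment bounds above and $\mathbb E\varepsilon_t^2=1$, w.h.p.

$$\begin{gathered}\sum_{t\le T}\big(\|x_{t-1}\|+|e_t|+|e_te_{t-1}|+|\alpha_t|+|\alpha_te_t|+|f_t|^{1/2}\big)\le T^{1.01},\\ \sum_{t\le2n}|f_t|^{1/2}\le T^{0.88},\qquad2\sum_{t\le T}\varepsilon_t^2\le T\log T.\end{gathered}\tag{A.3}$$

By Proposition 2(a), w.h.p. also

$$|e_t|\ge T^{-2}\exp(-f_t^+),\qquad1\le t\le T.\tag{A.4}$$

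We work on these events for the rest of the appendix. In particular, $|\varepsilon_t|\le T$ and $|e_t|\le T\eta_t$. Since $\mathcal D_t(\vartheta_0)\le2\varepsilon_t^2$, the point $\vartheta_0$ is feasible and tame, with $\mathcal D(\vartheta_0)\le T\log T$. Moreover $\sum_{t\le2n}|f_t|\le T^{1.76}$, which proves (a) and gives

$$\sum_{1\le t<n}\log(1+y_t)\le T^{1.77}.\tag{A.5}$$

*Structure of bursts.* By (A.1) and (A.3),

$$f_{t+1}=\beta f_t+q_te_t^2+O(T^{1.01}),\tag{A.6}$$

and the middle term is also $O(T^{1.01})$ when $|e_t|\le1$. Let $H\in\{T^{1.2},T^{1.9}\}$. Within a run of dates with $f_t\ge H$, the sequence $f_t$ decreases geometrically, so the run lasts $O(\log T)$ periods.

If a run starts at $\tau$, then $\kappa e_{\tau-2}e_{\tau-1}^2\ge cH$. Since $\kappa>0$ and $e_t\ge-1$, (A.3) gives

$$e_{\tau-1}\ge cHT^{-1.01},\qquad e_{\tau-1}e_{\tau-2}\ge cHT^{-1.01},\qquad e_{\tau-1},e_{\tau-2}\in[T^{-1},T^2].\tag{A.7}$$

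At both dates $\tau-1$ and $\tau-2$ we therefore have $1\le y_t\le T^7$ and $|f_t|\le4\log T$. If $|e_{\tau-3}|\le1$, then (A.6) gives $f_{\tau-3}\le CT^{1.01}$. The extreme peaks are exactly the starts of runs with $H=T^{1.9}$. For each of them, using (A.4),

$$\tau-1,\ \tau-2,\ \tau-3\text{ are not extreme},\qquad|q_{\tau-2}|\ge\Lambda^{-1}.\tag{A.8}$$

(b) Within one run the claim follows from (A.6). Now let $s$ belong to an earlier run, and let $\tau+j$ belong to the run starting at $\tau$. Then

$$f_{\tau+j}=\beta^jq_{\tau-1}e_{\tau-1}^2+O(T^{1.01}).$$

The inequality $|f_{\tau+j}-f_s|<T^{1.7}$ thus confines $e_{\tau-1}$ to a $\mathcal G_{\tau-2}$-measurable interval of relative width $O(T^{-0.2})$. Also $e_{\tau-1}\ge cT^{0.89}$. By Proposition 2(a), these conditions have probability $O(T^{-1.09})$.

By (A.3) there are at most $T^{0.06}$ extreme dates. Summing over $\tau\le T$, over $j\le C\log T$ and over the first $T^{0.06}$ extreme dates before $\tau-1$ gives $O(T^{-0.03}\log T)$.

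(c), (d) Consider the multiples of four up to $T-3$ for (c), and up to $n-3$ for (d). With probability at least $1-CK^{-1/2}$, at least half of them are regular. Apply (A.2) at the successive regular dates, with $b=0.96$ for (c) and $b=0.86$ for (d). In both cases the number of trials, multiplied by the lower bound on the conditional success probability, tends to infinity. Comparison with a binomial variable bounds the probability of fewer than $N$ successes by $CK^{-1/2}+o(1)$. Now let $K\to\infty$. □

### Proof of Proposition 4

(a) Along a tame trajectory, (1) gives $|f_t|\le\exp(CT\log^2T)$. The matrix $\partial s_{t+1}/\partial s_t$ has norm at most $T^C(2+e_{t-1})^2(2+e_t)$. Any product of consecutive such matrices is therefore bounded by $\exp(CT\log^2T)$.

The other first and second partial derivatives of the one-step map obey a bound of the same form, and each term of the chain rule contains boundedly many of them. Hence all the stated quantities are at most $\exp(CT\log^2T)$.

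These estimates persist, with a larger $C$, as long as every $f_t$ and $\alpha_t$ has moved by at most one. By continuity, that remains true along any segment of length $\Lambda^{-2}$.

(b) Direct differentiation gives $\Gamma_t=a+\bar ae_t$, where

$$a=\phi\{\beta-\alpha_t(1+e_{t-1})\},\qquad\bar a=\kappa e_{t-1}(1+e_{t-1}).$$

We apply Proposition 2(b) $O(T^2)$ times with $\epsilon=T^{-3}$, so w.h.p. no exceptional event occurs. If $y_t\ge1$, then $|\Gamma_t|\ge T^{-C}|a|$. If $y_t=0$, then $\Gamma_t=a-\bar a$.

For $t=1$, both $a$ and $a-\bar a$ are nonzero constants for almost every $\sigma_0$. For $t\ge2$, both are quadratics in $e_{t-1}$ with $\mathcal G_{t-2}$-measurable coefficients, and both equal $\phi\beta$ at $e_{t-1}=-1$. Each therefore has a coefficient of size at least $|\phi\beta|/3$. By Proposition 2(b) and (A.4),

$$|\Gamma_t|\ge T^{-C}\min(1,e_{t-1}^2)\ge T^{-C}\exp(-2f_{t-1}^+).$$

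We need a better bound when $f_{t-1}\ge T^{1.2}$. In that case $y_t\ge1$. Let $\tau$ be the start of the run above $T^{1.2}$ that contains $t-1$. The scores $e_\tau,\dots,e_{t-1}$ are at most $T\exp(-T^{1.2}/2)$ in absolute value.

By (2), up to an error $O(e^{-T})$, the quantity $a$ is then an affine function of $e_{\tau-1}$ with $\mathcal G_{\tau-2}$-measurable coefficients. Its slope is $-\phi^{t-\tau+1}q_{\tau-1}$. Since $t-\tau=O(\log T)$, Proposition 2(b) and (A.7) give $|a|\ge T^{-C}$, and hence $|\Gamma_t|\ge T^{-C}$.

Combining the two cases with (A.3),

$$\sum_{t\le T}\log^+\frac1{|\Gamma_t|}\le CT\log T+2T^{0.6}\sum_{t\le T}|f_t|^{1/2}\le T^{1.65}.\qquad\square$$

### Proof of Lemma 3.1

We first record three elementary facts. Write $\Delta_t=f_t(\vartheta)-f_t$.

- We have $\log(2+e_t(\vartheta))\le2+\mathcal D_t(\vartheta)$. Every $\vartheta$ in the lemma is therefore tame up to $T$.
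- For $y_t\ge1$ we have $\mathcal D_t(\vartheta)=2y_t(e^z-1-z)$ with $z=f_t(\vartheta)-\log y_t$. Hence

$$f_t\ge T\ \text{ and }\ \mathcal D_t(\vartheta)\le T^2\quad\Longrightarrow\quad|\Delta_t|\le CT\eta_t.\tag{A.9}$$

- By (1), when $|\Delta_{t-1}|\le1$ and $|\alpha_t(\vartheta)|\le\Lambda$,

$$\Delta_t-z_t'\pi(\theta-\theta_0)=\tilde\beta\Delta_{t-1}+\alpha_t(\vartheta)e_{t-1}(\vartheta)-\alpha_te_{t-1}\preceq|\Delta_{t-1}|+\eta_{t-1}.\tag{A.10}$$

Call a bounded number of rows, each $\preceq1$, *well conditioned* if their smallest singular value is at least $\Lambda^{-C}$. By Gram–Schmidt, it suffices to find, for each row, a unit vector that the preceding rows annihilate and on which that row has absolute value at least $\Lambda^{-C}$.

*Step 1: the parameters $\omega,\beta,\gamma$.* Let $v=(\dot\omega,\dot\beta,\dot\gamma')'$ be $\mathcal G_{t-1}$-measurable. By (3), $\dot\gamma\preceq|z_t'v|$ outside an event of probability $2M/\Lambda$. Solving for $\dot\omega$ and $\dot\beta$ then shows that

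$$z_s'v=0\ \text{ and }\ |f_{s-1}-f_{t-1}|\ge1\quad\Longrightarrow\quad v\preceq|z_t'v|.\tag{A.11}$$

By Proposition 3(d), some $\tau\le n$ has $f_\tau\ge T^{1.7}$. By (A.6), the values $f_\tau,\dots,f_{\tau+m+2}$ exceed $cT^{1.7}$ and are at least one apart. A union bound over $\tau$ in (A.11) shows that w.h.p. $z_{\tau+1},\dots,z_{\tau+m+2}$ are well conditioned. By (A.9) and (A.10), every $\vartheta$ in the lemma satisfies $\|\pi(\theta-\theta_0)\|\le\rho_1$.

*Step 2: a net.* Fix $(\omega,\beta,\gamma)$ at the true value, and place the other five coordinates of $\vartheta$ on a deterministic grid of mesh $\rho_1$. This gives $O(\rho_1^{-5})$ points $\tilde\vartheta$. For such a point, write $\Delta_t=\tilde f_t-f_t$ and $g_t=e^{-\Delta_t}$. The covariates cancel in (A.1), so

$$\Delta_{t+1}=\beta\Delta_t+\tilde p_t\tilde e_t+\tilde q_t\tilde e_t^2-p_te_t-q_te_t^2,\qquad\tilde e_t=g_t(1+e_t)-1.\tag{A.12}$$

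This is a quadratic in $e_t$ with $\mathcal G_{t-1}$-measurable coefficients. Its leading coefficient is $\tilde q_tg_t^2-q_t$, and its value at $e_t=-1$ is

$$F_0=\beta\Delta_t-(\tilde p_t-p_t)+(\tilde q_t-q_t).$$

Now regard $\Delta_t$ and $F_0$ as quadratics in $e=e_{t-1}$, with $\mathcal G_{t-2}$-measurable coefficients. Put $g=g_{t-1}$ and $\tilde e=g(1+e)-1$. On the interval $\{e\in[1,T^2]:\tilde\kappa\tilde e>0\}$, define

$$F_1(e)=\log\frac{\tilde q_tg_t^2}{q_t}=\log(\tilde\kappa\tilde e)-\log(\kappa e)-2\Delta_t(e).$$

Then $F_1'=Q/(e\tilde e)$, where $Q(e)=1-g-2e\tilde e\,\Delta_t'(e)$.

Apply Proposition 2(c) with $\epsilon=\rho_1^{1/3}$ to (A.12), to $F_0$ and, when $g\le\Lambda$, to $F_1$. Call $t$ *exceptional* for $\tilde\vartheta$ if one of the three exceptional events occurs. This is a $\mathcal G_t$-event whose probability given $\mathcal G_{t-2}$ is at most $\rho_1^{1/20}$. The probability that some grid point has 101 exceptional dates congruent to 2 modulo 4 is therefore at most

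$$C\rho_1^{-5}\,T^{101}\rho_1^{101/20}\to0.$$

*Step 3: the other parameters and the state.* Take $\vartheta$ as in the lemma, and a grid point within $C\rho_1$ of it. Among 101 dates from Proposition 3(d), choose a date $t$ that is not exceptional for this point.

By (A.9) and Proposition 4(a), $\Delta_{t+1}\preceq\rho_1$ and $g\le\Lambda$. The coefficients of (A.12) are therefore $\preceq\rho_1^{2/3}$. Since $q_t\ge\kappa$, the value $F_1(e_{t-1})$ is defined, and both $F_0(e_{t-1})$ and $F_1(e_{t-1})$ are $\preceq\rho_1^{2/3}$.

Call a number, or a polynomial in $e$, *small* if its norm is $\preceq\rho_1^{1/3}$. Since $t$ is not exceptional, $F_0$ and $Q$ are small. We deduce the following in turn.

1. The value $Q(0)=1-g$ is small, and so is $\Delta_{t-1}$.
2. Evaluating $Q$ at $\pm1$ shows that the derivative $\Delta_t'$ is small.
3. Up to a small polynomial, $\Delta_t=(\tilde p_{t-1}-p_{t-1})e+(\tilde q_{t-1}-q_{t-1})e^2$. Both differences, and $\Delta_t$ itself, are thus small.
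4. Since $y_{t-2}=0$, we have $\tilde q_{t-1}-q_{t-1}=\kappa-\tilde\kappa$. Hence $\tilde\kappa-\kappa$ and $\tilde q_t-q_t$ are small.
5. Up to a small polynomial, $-F_0=(\tilde\delta-\delta)+(\tilde\phi-\phi)(p_{t-1}-\kappa e)$. Hence $\tilde\phi-\phi$ and $\tilde\delta-\delta$ are small.

It follows that $\tilde\theta-\theta_0$ and $\tilde s_t-s_t$ are small. Proposition 4(a) carries this bound forward to date $n$, and from the grid point to $\vartheta$. □

### Proof of Theorem 3.1

W.h.p. $\mathcal D(\hat\vartheta_T)\le\mathcal D(\vartheta_0)\le T\log T$, so Lemma 3.1 applies. □

### Proof of Lemma 3.2

The selection rule takes every peak that it meets. By Proposition 3(c), it therefore finishes among dates with $f_t\ge2T^{1.9}$.

Dots denote derivatives at $\xi_0$ in a direction $v=(\dot\theta,\dot s_n)$, and $\pi v$ means $\pi\dot\theta$. We treat the rows $\nabla u_t$ in time order. For each deterministic list of at most $d+2$ dates, labelled as peaks or followers, the vectors $v$ below are chosen as measurable functions of the preceding rows. We use (3) and Proposition 2(c) with $\epsilon=\Lambda^{-24}$. There are polynomially many uses, each failing with probability $O(1/\Lambda)$, so w.h.p. none fails.

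*Step 1: peaks.* Let $t+1$ be an extreme peak,and let $v$ be a $\mathcal G_{t-2}$-measurable unit vector. We show that $1\preceq|\dot f_{t+1}|$. Write $a\approx b$ if $a-b\preceq|\dot f_{t+1}|$.

Since $\dot e_t=-(1+e_t)\dot f_t$, equation (A.1) gives

$$\dot f_{t+1}=\dot\gamma'x_t+\dot\beta f_t+A_0+A_1e_t+A_2e_t^2,$$

where

$$A_0=\dot\omega+(\beta-p_t)\dot f_t,\qquad A_1=\dot p_t-(p_t+2q_t)\dot f_t,\qquad A_2=\dot q_t-2q_t\dot f_t.$$

By (3), $\dot\gamma\approx0$. Replace $\dot\gamma$ by zero, which changes all derivatives by $\approx0$. The $A_i$ are then $\mathcal G_{t-1}$-measurable.

Write $f_t=\log y_t-\log(1+e_t)$. For each value $y_t\le T^7$, apply Proposition 2(c) with

$$S=1+e,\qquad Q=-\dot\beta+(1+e)(A_1+2A_2e).$$

By (A.7), this yields $\dot\beta,A_1,A_2\approx0$, and then $A_0\approx0$. Replace $\dot\beta$ by zero as well.

Put $e=e_{t-1}$, $p=p_{t-1}$ and $q=q_{t-1}$. The $A_i$ are now polynomials in $e$ of degree at most three, with $\mathcal G_{t-2}$-measurable coefficients. By Proposition 2(c) and (A.7), all these coefficients are $\approx0$.

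The constant coefficient of $A_2$ is $-\kappa\dot f_{t-1}$, so $\dot f_{t-1}\approx0$. Coefficient by coefficient, we then have

$$\dot f_t\approx\dot\omega+\dot pe+\dot qe^2,\qquad A_2\approx(\dot\kappa-2\kappa\dot\omega)e-2\kappa\dot pe^2-2\kappa\dot qe^3.$$

Hence $\dot p,\dot q\approx0$ and $\dot\kappa\approx2\kappa\dot\omega$. Consequently,

$$A_0\approx\dot\omega\{1+\beta-\delta-\phi(p+qe)\},\qquad A_1\approx\dot\delta+\dot\phi(p+qe)-(p_t+2q_t)\dot\omega.$$

By (A.8), $|q|\ge\Lambda^{-1}$. The first relation therefore gives $\dot\omega\approx0$, and the second then gives $\dot\phi,\dot\delta\approx0$.

We have shown that $\dot\theta\approx0$ and $\dot s_t\approx0$. By Proposition 4, $(\partial s_t/\partial s_n)^{-1}\preceq1$, so $\dot s_n\approx0$. Thus $v\approx0$, which is the claim.

By (A.8), the rows of all earlier extreme dates are $\mathcal G_{t-2}$-measurable. We therefore obtain:

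**(P)** *For a fixed subspace $W$, w.h.p. the rows of any $i\le\dim W$ extreme peaks, restricted to $W$, are well conditioned.*

Step 1 also supplies the Gram–Schmidt vector for every peak in $B_L$.

*Step 2: followers.* Put $\mathcal L=L\times\mathbb R^2$, $k=\dim\pi L$ and $W=\mathcal L\cap\ker\pi$. Let the follower $t\in B_L$ be preceded in time by $i$ selected peaks and $j$ selected followers. Then $j<k$ and $i+j<\dim\mathcal L$. Let $V\subset\mathcal L$ be the kernel of these $i+j$ rows.

We claim that $V$ contains a unit vector $v$ with $1\preceq\|\pi v\|$.

- Suppose that $i\ge\dim W$. Write any unit $v\in V$ as $v_1+v_2$, with $v_2\in W$ and $\|v_1\|\le C\|\pi v\|$. By (P), $v_2\preceq\|v_1\|$.
- Suppose that $i<\dim W$. Choose a bounded $v_1\in\mathcal L$ with $\|\pi v_1\|=1$ that the $j$ followers annihilate. By (P), adding some $v_2\in W$ with $v_2\preceq1$ makes the peak rows vanish as well. Then normalize.

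Take a unit $v\in V$ maximizing $\|\pi v\|$. If $j\ge1$, then (A.11) and Proposition 3(b) give $1\preceq|z_t'\pi v|$, because the predecessor of an extreme follower is extreme.

If $j=0$, there are two cases.

- Suppose that $\dot\gamma=0$ on $\mathcal L$. The preceding rows, restricted to $\mathcal L$, are then $\mathcal G_{t-2}$-measurable. Applying (3) to $z_t'\pi v=\dot\omega+\dot\beta f_{t-1}$, as a function of $x_{t-2}$, gives $\pi v\preceq|z_t'\pi v|$.
- Suppose that some coordinate $\dot\gamma_l$ does not vanish on $\mathcal L$. Apply (P) to the hyperplane $\mathcal L\cap\{\dot\gamma_l=0\}$. As above, it provides a unit $v\in V$ with $1\preceq|\dot\gamma_l|$. Take $v$ to maximize $|\dot\gamma_l|$ instead. By (3), $\dot\gamma\preceq|z_t'\pi v|$.

In every case the row has absolute value at least $\Lambda^{-C}$ on $v$. The selected rows are thus well conditioned on $\mathcal L$. □

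### Proof of Lemma 3.3

We use a direct covering argument of Sard type; compare Yomdin (1983).

Fix covariates with $\max_{t<n}\|x_t\|\le T^2$ and counts $y_1,\dots,y_{n-1}$. Put $G(\sigma)=s_n(\theta_0,\sigma)$. Call $\sigma\in\Sigma$ tame if $(\theta_0,\sigma)$ is tame up to $n$. Call it *singular* if it is tame and one of the following holds:

1. $|\det\nabla G(\sigma)|\le\rho_2$;
2. $\sigma$ is within $\rho_2$ of $\partial\Sigma$;
3. $\big||\alpha_t(\theta_0,\sigma)|-T^2\big|\le\rho_2$ for some $t\le n$.

Let $\mathcal E$ be the $\Lambda^2\rho_3$-neighbourhood of the image of the singular points under $G$.

*The set $\mathcal E$ has area $\preceq\rho_2$.* Cover $\Sigma$ by $O(\rho_2^{-2})$ squares of side $\rho_2$. By Proposition 4(a), a square containing a point of type 1 is mapped to within $C\Lambda\rho_2^2$ of a parallelogram of area at most $\rho_2^3$ and diameter at most $C\Lambda\rho_2$. Since $\rho_3\le\rho_2^2$, that square contributes area $\preceq\rho_2^3$.

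For types 2 and 3, the state at the date concerned lies within $\rho_2$ of one of boundedly many segments of length at most $2\Lambda$. Such states are covered by $\preceq1/\rho_2$ squares of side $\rho_2$. A square containing the state of a tame point is carried to a set of diameter $\preceq\rho_2$ at date $n$. Summing over squares and dates proves the claim.

*The true state avoids $\mathcal E$.* Cover $\Sigma$ by squares of side $\Lambda^{-10}$. On a square containing a tame point with $|\det\nabla G|\ge\Lambda^{-1}$, the map $G$ is injective with $|\det\nabla G|\ge1/(2\Lambda)$. Hence the set

$$\{\sigma\text{ tame}:\ |\det\nabla G(\sigma)|\ge\Lambda^{-1},\ G(\sigma)\in\mathcal E\}\tag{A.13}$$

has area $\preceq\rho_2$.

The number of count sequences satisfying (A.5) is at most

$$\exp(2T^{1.77})\Big\{\sum_{y\ge0}(1+y)^{-2}\Big\}^n\le\exp(3T^{1.77}).$$

Bound the conditional probability of each sequence by one, and apply Fubini's theorem:

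$$\int_\Sigma\mathbb P_{\sigma_0}\big\{\text{(A.5) holds, }\max_{t<n}\|x_t\|\le T^2,\ \sigma_0\text{ lies in (A.13)}\big\}\,d\sigma_0\preceq\rho_2\exp(3T^{1.77}).$$

This bound is summable in $T$, so the integrand tends to zero for almost every $\sigma_0$. Together with Proposition 4(b), this shows that w.h.p. $s_n\notin\mathcal E$.

*Conclusion.* Let $(\theta,\sigma)\in\mathcal A$. By Proposition 4(a), $\sigma$ is tame and $\|G(\sigma)-s_n\|\le\Lambda^2\rho_3$. Therefore $\sigma$ is not singular, and the inverse of $\partial\xi/\partial\vartheta$ is $\preceq1/\rho_2$.

Second derivatives are at most $\Lambda$, and $\Lambda^C\rho_3/\rho_2^2\to0$ for every $C$. The inverse function theorem thus gives $\bar\vartheta$ with $\xi(\bar\vartheta)=\bar\xi$ and $\bar\vartheta-\vartheta\preceq\rho_3/\rho_2$.

Conditions 2 and 3 fail at $\sigma$. Hence $\bar\sigma\in\Sigma$, and (4) holds at $\bar\vartheta$ up to date $n$. At later dates, (4) holds because $\bar\xi$ is close to $\xi_0$.

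Finally, for $t<n$, both $y_t$ and $\lambda_t(\vartheta)\le C(y_t+\mathcal D_t(\vartheta))$ are at most $C\exp(T^{1.77})$. The change in $\mathcal D^-$ is therefore $\preceq\exp(T^{1.77})\rho_3/\rho_2$, and so it is less than $1/T$. □

### Proof of Proposition 5

*Step 1: nesting.* Put $k=\dim\pi L$. Suppose that the rule for $L$ selects a date after having met $i$ peaks and $j$ followers. Then $i+\min(j,k)<\dim L+2$. Since $\dim L-k\le3$,

$$i+\min(j,m+2)<\dim L+2+(m+2-k)\le d+2.$$

The unrestricted rule has therefore not stopped, and it selects the same date.

*Step 2: quadratic expansion.* Let $U$ be the ball of radius $\rho_1^{1/4}$ about $\xi_0$ in $\xi_0+L\times\mathbb R^2$. By Lemma 3.2 and Proposition 4(a), $u=(u_t)_{t\in B_L}$ is a diffeomorphism on $U$. Its inverse has first and second derivatives $\preceq1$, and its image contains the box

$$\{u:\ |u_t|\le T^2\eta_t,\ t\in B_L\}.$$

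Let $\mathcal R$ be the preimage of this box, and put

$$\eta_*=\max_{t\in B_L}\eta_t\le\exp(-T^{1.9}),\qquad\zeta=\exp(-T^{1.7}/2).$$

Writing $\Delta_t=f_t(\xi)-f_t$, we claim that on $\mathcal R$

$$\Delta_t-u_t\mathbf 1\{t\in B_L\}\preceq\zeta\min(1,\eta_t),\qquad n\le t\le T.\tag{A.14}$$

First, $\xi-\xi_0\preceq\eta_*$, and hence $\Delta_t\preceq\eta_*$. By Proposition 3(b) and Lemma 3.2, this proves (A.14) at every date ranked below all of $B_L$.

Every remaining peak is selected, and for these the claim is trivial. Suppose that a remaining follower $t$ is not selected. Then $k$ higher followers were selected, and their rows are well conditioned on $\pi L$. Since the follower coordinates are linear in $\pi(\theta-\theta_0)$, we get $u_t\preceq\zeta\eta_t$.

Now proceed along each run. If $|\Delta_{t-1}|\le2T^2\eta_{t-1}$, then (A.10) gives

$$\Delta_t-u_t\preceq\eta_{t-1}\le\zeta\eta_t.$$

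This proves (A.14) at $t$. It also restores the induction hypothesis, so constants do not accumulate.

We have $\mathcal D_t(\xi)-\mathcal D_t(\xi_0)=2\{\lambda_t(e^{\Delta_t}-1)-y_t\Delta_t\}$ and $|\varepsilon_t|\le T$. With $h_t=u_t/\eta_t$, (A.14) therefore gives, uniformly on $\mathcal R$,

$$\mathcal D^+(\xi)=\mathcal D^+(\xi_0)+\sum_{t\in B_L}\{(h_t-\varepsilon_t)^2-\varepsilon_t^2\}+o(1).\tag{A.15}$$

*Step 3: the global minimum.* Let $\vartheta$ be any feasible minimizer subject to $\theta\in\theta_0+L$. Then $\mathcal D(\vartheta)\le T\log T$, so $\xi(\vartheta)\in U$ by Lemma 3.1. By (A.9) and (A.10), $\xi(\vartheta)\in\mathcal R$, and hence $\vartheta\in\mathcal A$. Put

$$\mathcal D^*=\inf_{\mathcal A}\mathcal D^-+\mathcal D^+(\xi_0).$$

The lower bound now follows from (A.15).

For the upper bound, take the point of $\mathcal R$ at which $h_t=\varepsilon_t$ for all $t\in B_L$. Apply Lemma 3.3 to this point and to an element of $\mathcal A$ that attains the infimum within $1/T$.

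Comparing the two bounds also shows that every minimizer satisfies

$$h_t=\varepsilon_t+o(1),\qquad t\in B_L.\tag{A.16}$$

□

### Proof of Proposition 6

Put $A=B\setminus B_L$, with $A=\emptyset$ if either selection fails to finish. Let $\Omega_T$ be the intersection of the high-probability events used above. On $\Omega_T$ the set $A$ has $r$ elements.

Fix a deterministic set $A_0$ of $r$ dates. Construct a second path, marked by $\circ$, from the same covariates and the same $Z_t$ for $t\notin A_0$, using independent copies at the dates in $A_0$. This path has the same law as the original one, and it is independent of $Z_{A_0}=(Z_t)_{t\in A_0}$.

Poisson quantiles increase with the mean. For $t\notin A_0$, the conditional expectation of $|y_t-y_t^\circ|$, given the covariates and both pasts, is therefore $|\lambda_t-\lambda_t^\circ|$. By Markov's inequality, outside an event of probability $O(T^{-r-1})$,

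$$|y_t-y_t^\circ|\le T^{r+2}|\lambda_t-\lambda_t^\circ|\quad(t\notin A_0),\qquad|\varepsilon_t^\circ|\le T^{r+2}\quad(t\in A_0).$$

Suppose also that $\Omega_T\cap\{A=A_0\}$ occurs. As long as $|f_t-f_t^\circ|\le1$, these bounds and (A.3) give

$$|e_t-e_t^\circ|\le T^C\big(|f_t-f_t^\circ|+e^{-T^{1.9}}\big).$$

By induction in (1)–(2), the two versions of $f_t$, $\alpha_t$ and $e_t$ differ by at most

$$T^{CT}e^{-T^{1.9}}\quad\text{for all }t\le T.\tag{A.17}$$

By the gaps in Proposition 3(b), both paths make the same selections, so $A^\circ=A_0$. Hence, for any Borel set $E\subset\mathbb R^r$,

$$\begin{aligned}\mathbb P(\Omega_T,\ A=A_0,\ Z_{A_0}\in E)&\le\mathbb P(A^\circ=A_0,\ Z_{A_0}\in E)+O(T^{-r-1})\\&=\mathbb P(A=A_0)\,\mathcal N(0,I_r)(E)+O(T^{-r-1}).\end{aligned}$$

Sum over the at most $T^r$ choices of $A_0$, and repeat the argument with the complement of $E$. This gives $Z_A\Rightarrow\mathcal N(0,I_r)$.

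As the mean tends to infinity, standardized Poisson quantiles converge to normal quantiles, uniformly on compact subsets of $(0,1)$. Therefore $\varepsilon_t-Z_t=o_p(1)$ for $t\in A$, which proves the proposition.

We will need one extension. Let $\varsigma\in\{-1,1\}$ be a function of the path such that $\varsigma^\circ=\varsigma$ whenever $\Omega_T$ and (A.17) hold. The same argument, together with the symmetry of the normal law, gives $\varsigma\,(\varepsilon_t)_{t\in A}\Rightarrow\mathcal N(0,I_r)$. □

### Proof of Theorem 3.2

(i) Take $L=\ker R$. By Propositions 5 and 6,

$$LR_T=\sum_{t\in B\setminus B_L}\varepsilon_t^2+o_p(1)\Rightarrow\chi_r^2.$$

(ii) By Lemma 3.1, the restricted minimum exceeds $T\log T$ w.h.p. On the other hand, w.h.p. $\mathcal D(\hat\vartheta_T)\le2\sum_t\varepsilon_t^2=O_p(T)$.

(iii) Use the coordinates $h=(h_t)_{t\in B}$ on the set $\mathcal R$ of the unrestricted model. By Lemma 3.3, they are local coordinates for $\vartheta$ at $\hat\vartheta_T$.

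*The information matrix.* Take a tangent vector at $\hat\vartheta_T$ with $\|\dot h\|=1$. Then $\dot\xi\preceq\eta_*$ and $\dot\vartheta\preceq\eta_*/\rho_2$. For $t<n$ we have $\lambda_t(\hat\vartheta_T)\le C\exp(T^{1.77})$, so these dates contribute $o(1)$ to the information.

At an extreme follower, differentiating the identity in (A.10) gives

$$\dot f_t-\dot u_t\preceq|\dot f_{t-1}|+\eta_{t-1}.$$

The proof of (A.14) therefore applies to $\dot f_t$ and $\dot u_t$, and yields

$$\dot f_t-\dot u_t\mathbf 1\{t\in B\}\preceq\zeta\eta_t,\qquad t\ge n.$$

Also $\lambda_t(\hat\vartheta_T)=(1+o(1))\eta_t^{-2}$, uniformly over these dates. In the coordinates $h$, the information matrix is thus $I+o(1)$.

Standard errors are invariant under changes of coordinates. With $\Psi=\psi'(\theta-\theta_0)$, we conclude that

$$\mathrm{se}_T=(1+o(1))\,\|\nabla_h\Psi(\hat\vartheta_T)\|.\tag{A.18}$$

*The dominant date.* Let $L=\psi^\perp$, and write $B\setminus B_L=\{\tau\}$. We claim that $\Psi$ depends only on the coordinates $u_t$ with $f_t\ge f_\tau$.

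This is clear if $\tau$ is the lowest-ranked date in $B$. Otherwise the rule for $L$ skipped $\tau$ before stopping. Since $\dim\pi L\ge m+1$, this forces $\dim\pi L=m+1$, and $\tau$ is the last of $m+2$ followers selected into $B$. In that case $\ker\pi\subset L$, so $\Psi$ is linear in $\pi(\theta-\theta_0)$. It is therefore linear in these $m+2$ follower coordinates, which proves the claim.

Let $a=\partial\Psi/\partial u_\tau$ at $\xi_0$. We show that $1\preceq|a|$. The vector $v=\partial\xi/\partial u_\tau$ at $\xi_0$ satisfies $1\preceq\|v\|$, and the rows of $B_L$ annihilate it. The vector

$$v-a\,(\psi',0,0)'/\|\psi\|^2$$

lies in $L\times\mathbb R^2$, and the rows of $B_L$ are $\preceq|a|$ on it. By Lemma 3.2, $v\preceq|a|$, as required.

The second derivatives of $\Psi$ in $u$ are $\preceq1$. In addition, $\eta_t\le\zeta\eta_\tau$ at every date ranked above $\tau$. Uniformly on $\mathcal R$, it follows that

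$$\nabla_h\Psi=a\eta_\tau\{\mathbf 1_\tau+O(e^{-T})\},$$

where $\mathbf 1_\tau$ is the unit vector of coordinate $\tau$. Integrating from $h=0$, and using (A.16) and (A.18), we obtain

$$\frac{\psi'(\hat\theta_T-\theta_0)}{\mathrm{se}_T}=(1+o_p(1))\,\mathrm{sign}(a)\,\varepsilon_\tau+o_p(1).$$

*The sign.* The derivative recursions are polynomial in $(f_t,\alpha_t,e_t,x_t)$. Under (A.17), the estimates in the proof of Proposition 4(a) show that the Jacobians of $u$ for the two paths differ by $\preceq e^{-T^{1.9}}$. Since the inverse Jacobian is $\preceq1$ and $1\preceq|a|$, the sign of $a$ is the same for both paths. The extension at the end of the proof of Proposition 6 now gives $\mathrm{sign}(a)\,\varepsilon_\tau\Rightarrow\mathcal N(0,1)$. □
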